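\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\title{A Simple Geometric Proof of the Robustness of\\ Symmetric Losses under Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers often have to be trained on data in which some labels are wrong. Ghosh, Kumar and Sastry proved that if the values of a loss function on the $k$ labels add up to a constant, then uniform label noise of rate below $(k-1)/k$ leaves the minimizer of risk unchanged. The existing proofs derive a formula for the noisy risk in terms of the clean risk. In this paper we give a three-sentence proof that needs no such formula. Plotted against the noise rate, the risks of all classifiers are straight lines through one point, so their order cannot change before that point. We also give short proofs of the companion theorems on non-uniform and class-conditional noise.
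\end{abstract}

\section{Introduction}

The large training sets used for neural networks are seldom labelled perfectly. One remedy is to train with a loss function for which wrong labels do not move the minimizer of risk. Such a loss is called noise-tolerant. It can be used without estimating the noise or altering the learning algorithm.

The basic multiclass result is the main theorem of Ghosh, Kumar and Sastry \cite[Theorem~1]{gks}. It concerns symmetric losses, those whose sum over the $k$ labels is constant. It says that they tolerate uniform label noise at every rate below $(k-1)/k$, for any data distribution and any class of classifiers.

In this paper we give a simpler proof of that theorem. Earlier proofs hold the noise rate fixed and compute what the noise does to the risk. We let the rate vary, and evaluate the risk only at the rate $(k-1)/k$, where the value is immediate from the definition of symmetry. We then prove the other two noise-tolerance theorems of \cite{gks}. The theorems are due to those authors, and our contribution concerns only the proofs. No result from the literature is used in them.

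\subsection{Related Work}

Random label noise in two-class problems was studied by Angluin and Laird \cite{al}, who pointed out that the labels carry no information at rate $1/2$. Manwani and Sastry \cite{ms} showed that the 0--1 loss tolerates uniform noise. Ghosh, Manwani and Sastry \cite{gms} extended this to all symmetric two-class losses, and van Rooyen, Menon and Williamson \cite{vmw} studied a convex example.

For the multiclass theorem we know of two proofs. The first is the direct calculation of \cite{gks}. It is reused for normalized losses in \cite{ma} and for approximately symmetric losses in \cite{ea}. The second rewrites the noise as a different random process, which sometimes discards the label and draws a new one uniformly from all $k$ classes. It can be found in Lemire Paquin, Chaib-Draa and Gigu\`ere \cite[Appendix~A]{lcg}. This resampling proof is the simplest earlier one known to us, and it is the closest to ours. We take from it the observation that uniformly random labels give all classifiers the same risk. The role of $(k-1)/k$ as a tipping point is also well known; see Oyen et al.\ \cite{oyen}. Thus our ingredients are familiar, though we have not seen the theorem deduced from them as it is below. Remark~\ref{rem:compare} compares the three proofs.

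Other work allows any noise under which the true label remains the most likely one. Chen et al.\ \cite{chen} treat the 0--1 loss under class-conditional noise of this kind. Zhou et al.\ \cite{zhou} allow the noise to depend on the features, and cover a family of losses that includes the symmetric ones. Our proof of Theorem~\ref{th:class} rests on the same idea as these works, namely that the best guess of a random label is its most likely value.

\section{Preliminaries and Problem Statement}

We work in the setting of \cite{gks} and keep most of its notation.

\subsection{Risk Minimization}

A feature vector $\xx\in\X$ and its true label $y\in[k]=\{1,\dots,k\}$, where $k\ge2$, have joint distribution $\D$. Classifiers $f:\X\to\mathcal{C}\subseteq\R^k$ are taken from an arbitrary class $\F$, and a fixed rule turns $f(\xx)$ into a predicted label. For a loss $L:\mathcal{C}\times[k]\to[0,\infty)$, the clean risk is
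\[
R_L(f)=\E_{\D}\,L(f(\xx),y).
\]
All functions are assumed measurable.

\subsection{Noise Tolerance of Loss Functions}

Given $(\xx,y)$, the learner sees label $i$ with probability $q_i=q_i(\xx,y)$. The noisy risk is the expected loss on the label seen:
\begin{equation}\label{eq:risk}
R_L^\eta(f)=\E_{\D}\sum_{i=1}^k q_i\,L(f(\xx),i).
\end{equation}
The noise is \emph{uniform} with rate $\eta\in[0,1]$ if
\begin{equation}\label{eq:uniform}
q_y=1-\eta,\qquad q_i=\frac{\eta}{k-1}\quad(i\ne y).
\end{equation}
Rate $0$ gives the clean risk. The noise is \emph{simple non-uniform} if \eqref{eq:uniform} holds with a rate $\eta_{\xx}$ that depends on the example. It is \emph{class-conditional} if the $q_i$ depend only on $y$.

We write $f^*$ and $f^*_\eta$ for minimizers of $R_L$ and $R_L^\eta$ over $\F$. We call $L$ \emph{noise-tolerant} if the two risks have the same set of minimizers. Then $f^*_\eta=f^*$, provided ties are broken in the same way for both risks. In particular, the two classifiers are equally accurate on clean data, which is the requirement in \cite{gks}. (Some convention on ties is needed for that requirement even when there is no noise.)

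\section{Theoretical Results}

The loss $L$ is \emph{symmetric} if there is a constant $C$ such that
\begin{equation}\label{eq:sym}
\sum_{i=1}^k L(f(\xx),i)=C\qquad\text{for all }\xx\in\X,\ f\in\F.
\end{equation}
All risks then lie in $[0,C]$. Throughout, $\tau=(k-1)/k$. Theorem~\ref{th:uniform} is the main theorem, and Theorems~\ref{th:nonuniform} and~\ref{th:class} cover the other two noise models. The numbering agrees with \cite{gks}.

\begin{thm}\label{th:uniform}
Let $L$ be symmetric and let the noise be uniform with rate $\eta<\tau$. Then, for all $f,g\in\F$,
\[
R_L^\eta(f)\le R_L^\eta(g)\iff R_L(f)\le R_L(g).
\]
In particular, $L$ is noise-tolerant.
\end{thm}

\begin{proof}
The probabilities \eqref{eq:uniform} are affine functions of the noise rate, and hence so is the risk \eqref{eq:risk} of each classifier. At rate $\tau$ every label has probability $1/k$, so by \eqref{eq:sym} every classifier has risk $C/k$. The difference between the risks of $f$ and $g$ is therefore an affine function vanishing at $\tau$, so it has the same sign (negative, zero or positive) at $\eta$ as at $0$.
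\end{proof}

\begin{rem}\label{rem:compare}
Both earlier proofs pass through the identity
\begin{equation}\label{eq:old}
R_L^\eta(f)=\Big(1-\frac{k\eta}{k-1}\Big)R_L(f)+\frac{C\eta}{k-1},
\end{equation}
and finish by checking that the coefficient of $R_L(f)$ is positive. The direct proof reaches \eqref{eq:old} by separating the true label from the others, eliminating the sum over wrong labels, and collecting terms. The resampling proof introduces a second noise process, which redraws the label with probability $p$. It verifies that this process has the law \eqref{eq:uniform} when $p=k\eta/(k-1)$, and then splits the risk according to whether the label was redrawn.

The proof above needs neither the algebra nor the second process and its change of parameter. It never derives \eqref{eq:old}, because two lines that meet at $\tau$ keep their order to the left of $\tau$ whatever their slopes are. The earlier proofs are short too, so the saving is a few lines, but those are the lines that contain the calculation. The argument also shows why the threshold cannot be improved: all classifiers tie at rate $\tau$, and their order is reversed at higher rates.
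\end{rem}

\begin{thm}\label{th:nonuniform}
Let $L$ be symmetric and let the noise be simple non-uniform with $\eta_{\xx}<\tau$ for all $\xx$. Put $\rho=R_L(f^*)$. If $\rho=0$, then $L$ is noise-tolerant. For any $\rho$, if $\eta_{\max}=\sup_{\xx}\eta_{\xx}<\tau$, then
\[
R_L(f^*_\eta)\le\frac{\rho}{1-\eta_{\max}/\tau}.
\]
\end{thm}

\begin{proof}
Fix $(\xx,y)$. As a function of the rate, the expected loss on this example is the line with height $L(f(\xx),y)$ at $0$ and height $C/k$ at $\tau$. Its height at $\eta_{\xx}$ is $w_{\xx}L(f(\xx),y)+(1-w_{\xx})C/k$, where $w_{\xx}=1-\eta_{\xx}/\tau\in(0,1]$. The second term does not involve $f$, so $R_L^\eta$ has the same minimizers as
\[
W(f)=\E_{\D}\,[\,w_{\xx}L(f(\xx),y)\,].
\]
Since $w_{\xx}>0$, the nonnegative functions $W$ and $R_L$ vanish on the same classifiers. This proves the first claim. The second follows from
\[
(1-\eta_{\max}/\tau)\,R_L(f^*_\eta)\le W(f^*_\eta)\le W(f^*)\le\rho.\qedhere
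\]
\end{proof}

\begin{rem}
The weighted risk $W$ and the final inequalities are as in \cite{gks}. The only difference is that we read the weight off from two points of a line.
\end{rem}

\begin{thm}\label{th:class}
Let $L$ be symmetric, with $0\le L(f(\xx),i)\le M=C/(k-1)$ for all $f$, $\xx$ and $i$. Let the noise be class-conditional with $q_i<q_y$ whenever $i\ne y$. If $R_L(f^*)=0$, then $L$ is noise-tolerant.
\end{thm}

\begin{proof}
We may assume $M>0$, since otherwise all risks are zero. Fix $f$ and $(\xx,y)$. The numbers $v_i=1-L(f(\xx),i)/M$ are nonnegative and have sum $k-C/M=1$. A weighted average of the $q_i$ cannot exceed their maximum $q_y$, so
\[
\sum_i q_iL(f(\xx),i)=M\Big(1-\sum_i v_iq_i\Big)\ge M(1-q_y).
\]
The maximum is attained only at $y$, so equality holds exactly when $v_y=1$, that is, when $L(f(\xx),y)=0$. Taking expectations gives $R_L^\eta(f)\ge M\,\E_{\D}(1-q_y)$, with equality exactly when $R_L(f)=0$. This bound does not depend on $f$, and $f^*$ attains it. Hence both risks are minimized precisely by the classifiers of zero clean risk.
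\end{proof}

\begin{rem}
The bound $L\le M$ says that $L/M$ is the 0--1 loss of a randomized classifier, which guesses label $i$ with probability $v_i$. The proof applies unchanged when the $q_i$ also depend on $\xx$, which is the noise model of \cite{zhou}.
\end{rem}

\subsection{Some Loss Functions for Neural Networks}

Let a network output a probability vector $\uu$, and let $\mathbf{e}_i$ be the $i$th unit vector. As noted in \cite{gks}, the mean absolute error $\|\mathbf{e}_i-\uu\|_1=2(1-u_i)$ is symmetric with $C=2(k-1)$. It therefore tolerates uniform noise of rate below $\tau$ for every architecture. It also meets the bound in Theorem~\ref{th:class}, with $M=2$ and $v_i=u_i$.

For cross entropy, $-\log u_i$, and squared error, $\|\mathbf{e}_i-\uu\|_2^2$, the risk lines need not meet at $\tau$, and they can cross earlier. Take $k=2$, a single example with label $1$, and a class of two classifiers with outputs $(0.9,0.1)$ and $(0.5,0.5)$. At rate $0$ the first is better under both losses. At rate $\tau=1/2$ it is worse under both: the risks are $\log(10/3)$ against $\log2$ for cross entropy, and $0.82$ against $0.5$ for squared error. So the minimizer changes at some rate below $\tau$, and neither loss is noise-tolerant in general.

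\section{Conclusion}

In this paper we deduced the robustness theorem of Ghosh, Kumar and Sastry from two facts. Risk is affine in the noise rate, and under a symmetric loss all classifiers tie when the labels are uniformly random. Applied to one example at a time, the same facts give their theorem on simple non-uniform noise. Their theorem on class-conditional noise reduces to the fact that an average is at most a maximum. We have dealt only with noise tolerance of the population risk, and have not revisited the results of \cite{gks} on calibration, finite samples or experiments.

\end{document}
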